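# The Price of Local Switches in Risk-Averse Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-detection strategies for risk-averse switching bandits assume that changes are large and well spaced, and restart only the arm that changed. We determine how much these assumptions can buy. For every bounded risk measure on a fixed finite support, we characterize the minimax regret up to logarithmic factors, in terms of the number, locality, size and spacing of the changes. Consider $A$ Bernoulli arms, horizon $T$, and $K$ single-arm changes of size at least $\lambda$, spaced at least $\tau$ rounds apart. The worst $L$-Lipschitz risk measure with values in $[0,1]$ then has minimax regret
$$\tilde\Theta\Big(\min\Big\{T,\ L\sqrt{AKT},\ L\sqrt{(A+K)T}+\frac{\sqrt{AKT}}{\lambda}+\frac{AT}{\lambda^2\tau}\Big\}\Big).$$
The same formula holds for $\mathrm{CVaR}_\alpha$ with $L=\alpha^{-1/2}$. Size and spacing do not affect the minimax rate for the mean, but they change it polynomially under risk aversion. We also show that two risk measures with the same modulus of continuity can have different regret exponents.

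## I. Introduction

A bandit whose arms change one at a time looks easier than one whose arms change together, because a learner who notices the change has only one arm to relearn. Alami, Mahfoud and Achab [1] build a risk-averse strategy on this idea. They assume a minimum change size, attach a change-point detector to each arm, and force exploration at rate $\sqrt{AK/T}$. For an $L$-Lipschitz risk measure, sub-Gaussian parameter $\sigma^2$ and smallest gap $\Delta$, they state the regret bound
$$\mathcal O\big(KL^2\sigma^2\Delta^{-2}\log T+\sqrt{AKT}\big).\tag{1}$$
Its second term does not involve $L$. The proof asks for enough samples between consecutive change-points, without saying how many. We determine what any strategy can achieve in this setting.

For the mean, the answer is known. Regret $\tilde{\mathcal O}(\sqrt{AKT})$ is attainable with no condition on size or spacing [2], [3], and is optimal (see [4], [7]). The spacing conditions in the change-detection analyses [5]–[7] are therefore not needed for the minimax rate, and the guarantee of [6] for local restarts is weaker than its guarantee for global ones. Levy, Touitou and Rosenberg [8] obtain gains from localized restarts when volatility is concentrated in small, known classes of arms. Here any arm may change.

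For stationary risk-aware bandits, guarantees exist for continuous functions of the mean and variance [9] and for Lipschitz functionals [10], [11]. The minimax rate for $\mathrm{CVaR}_\alpha$ is $\sqrt{AT/\alpha}$ up to logarithms [12]. Restarting such strategies at the true change-points gives $L\sqrt{AKT}$ and $\sqrt{AKT/\alpha}$. To our knowledge, no earlier work determines when detectable local switches allow better rates.

We borrow several tools. The Hellinger modulus comes from Donoho and Liu [13]. Hiding a change in a rarely sampled window is due to Garivier and Moulines [4]. Intersecting confidence sets from coarse to fine is Lepski's method in the form of [14]. Multi-scale checks and windows appear in [3], [8], [15], [16].

*Notations.* We write $[n]=\{1,\dots,n\}$ and $\mathbb I\{\cdot\}$ for an indicator. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. A tilde hides powers of $\log T$.

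*Key Contributions.*

- We prove matching lower and upper bounds, up to logarithms, for every bounded risk measure, with no continuity assumption (Theorem 1).
- We identify a cost of local switches. The learner must either keep sampling arms it knows to be bad, or lose its precise estimates of them.
- We find the spacing at which the $L$-free rate $\sqrt{AKT}$ becomes attainable. With polynomially smaller spacing, (1) can fail for every strategy, even with constant gaps (Corollaries 1 and 2).

## II. A Review on Detectable Switches and Risk Measures

### A. Switching Bandits

Let $\mathcal P$ be the set of distributions on a known support of $S\ge2$ points. The Bernoulli model of [1] is the case $S=2$. We use the Hellinger angle
$$d(x,y)=\arccos\sum_{i=1}^S\sqrt{x_iy_i}\in[0,\pi/2].$$
For Bernoulli means $\mu=\sin^2\theta$ and $\mu'=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$, we have $d=|\theta-\theta'|$ and $\sin^2 d\le|\mu-\mu'|\le d$.

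An instance is a fixed array $(\nu_{a,t})_{a\in[A],t\in[T]}$ of elements of $\mathcal P$. At round $t$ the learner pulls an arm $A_t$ and observes an independent sample from $\nu_{A_t,t}$. Arm $a$ *changes* at $t$ if $\nu_{a,t}\ne\nu_{a,t-1}$, and $t$ is then a *change-point*. There are at most $K$ change-points, each affecting at most $b$ arms.

**Assumption 1 (Detectability).** Every change satisfies $d(\nu_{a,t},\nu_{a,t-1})\ge\lambda$.

**Assumption 2 (Spacing).** Distinct change-points are at least $\tau$ rounds apart.

For Bernoulli arms, Assumption 1 is the detectability assumption of [1], up to the value of the constant. Set
$$\varepsilon=\sqrt{\frac{AK}{T}},\qquad \delta=\sqrt{\frac{A+bK}{T}},\qquad \beta=\min\Big\{1,\frac{A}{\lambda^2\tau}\Big\}.$$
Throughout, $A\ge2$, $K\ge8$, $b\in[A]$, $\tau$ is an integer in $[1,T/K]$, and $\varepsilon\le\lambda\le1/4$. Note that $\delta\le\sqrt2\,\varepsilon$.

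### B. Risk-Aware Regret

A risk measure is any bounded function $\rho$ on $\mathcal P$, with smaller values preferred. We subtract a constant so that $\inf\rho=0$. As in [1], the regret is
$$\mathbb E\sum_{t=1}^T\Big(\rho(\nu_{A_t,t})-\min_a\rho(\nu_{a,t})\Big).$$
Let $\mathcal R^*$ be its minimax value over the instances above. Strategies may be randomized and may know $\rho$ and all the parameters.

**Example 1.** For a Bernoulli law, $\mathrm{CVaR}_\alpha=\min\{1,\mu/\alpha\}$.

**Example 2.** For $L\ge1$, let $\rho_L$ average the quantile function over the interval of length $1/L$ centered at $1/2$. This is a range value-at-risk. For a Bernoulli law it equals $\frac12+L(\mu-\frac12)$ clipped to $[0,1]$. It satisfies the Lipschitz assumption of [1], which here reads $|\rho(\mu)-\rho(\mu')|\le L|\mu-\mu'|$.

Two moduli will govern the regret:
$$\omega(h)=\sup_{d(x,y)\le h}\big(\rho(x)-\rho(y)\big),\qquad \Psi(h)=\sup_{d(x,y)\le h}\min\big\{\rho(x)-\rho(y),\ \beta\rho(x)\big\}.$$
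The second compares the cost of confusing $x$ with $y$ to the cost of spending a fraction $\beta$ of the rounds on arms with law $x$.

## III. A Certification Approach to Keeping Old Samples

Our strategy keeps two confidence sets per arm. One uses only recent samples. The other also uses old samples, provided the arm has been watched closely enough to exclude an unnoticed change.

*Parameters.* Let $\ell=\lceil4S\log T\rceil$ and, for $j\ge0$,
$$n_j=4^j\ell,\qquad W_j=\big\lceil2^j\sqrt{\ell AT/K}\big\rceil.$$
Let $J$ be the least integer with $2^{-J}<\lambda/4$. Put $m=n_J$ and $P=\lfloor\tau/m\rfloor$, so that $16\ell/\lambda^2<m\le64\ell/\lambda^2$. If $P\ge A$, the *slots* of arm $a$ are the rounds $t\equiv a\pmod P$.

*Levels.* Fix an arm $a$ and a round $t$. Let $B_0=\mathcal P$. For $j\ge1$, let $B_j$ be the closed ball of radius $2^{-j}$ around the empirical law of the arm's last $n_j$ samples.

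Level $j\ge1$ is *fresh* if the arm was pulled at least $n_j$ times in the previous $W_j$ rounds. When $P\ge A$, level $j>J$ is *certified* if the arm has at least $2n_j$ samples and the last $2n_j$ satisfy both conditions below.

- Since the oldest of them, the arm has been pulled in every one of its slots before $t$.
- Any two runs of $m$ consecutive samples among them have empirical laws within $2^{1-J}$ of each other.

*Confidence sets.* Given a rule declaring levels *admissible*, form $B_0\cap\dots\cap B_j$ for the largest $j$ such that levels $1,\dots,j$ are admissible and the intersection is nonempty.

- For the set $\mathcal F_{a,t}$, admissible means fresh.
- For the set $\mathcal C_{a,t}$, used only when $P\ge A$, it means fresh if $j\le J$ and certified if $j>J$.

For the analysis, a *piece* of an arm is a maximal interval on which its law is constant. The arm's *age* is $t$ minus the time of its last change, or $\infty$ if it has not changed. Level $j$ is *pure* if the last $n_j$ samples exist and come from the current piece.

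**Lemma 1 (Confidence sets).** With probability at least $1-1/T$, the following hold for all $a,t$ and $k\ge0$, where $x=\nu_{a,t}$.

(a) If the age is at least $W_k$, each set contains a point within $2^{1-k}$ of $x$. If also $k\ge J$, then $x\in\mathcal C_{a,t}$.

(b) For either set, if levels $1,\dots,k$ are admissible and pure, all its points are within $2^{1-k}$ of $x$.

(c) If $j>J$, the last $2n_j$ samples come from the current piece, and no slot was skipped since the oldest of them, then level $j$ is certified.

The statements about $\mathcal F_{a,t}$ need neither Assumption 1 nor Assumption 2.

## IV. The Minimax Regret under Local Switches

### A. Patrol-LCB

**Algorithm 1 (Patrol-LCB).** Set $V=\Psi(\varepsilon)$ and $v=2V/\beta$. At each round $t$:

1. Compute $f_{a,t}=\inf_{\mathcal F_{a,t}}\rho$ for every arm.
2. If $P<A$, pull an arm minimizing $f_{a,t}$ and end the round.
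3. Compute $U_{a,t}=\max\big\{\inf_{\mathcal C_{a,t}}\rho,\ f_{a,t}\,\mathbb I\{f_{a,t}>v\}\big\}$.
4. If $t$ is a slot of arm $a$ and $U_{a,t}\le3v$, pull $a$. We call this pull a *patrol*.
5. Otherwise pull an arm minimizing $U_{a,t}$.

### B. Matching Regret Bounds

**Theorem 1 (Minimax regret).** For every bounded risk measure, let
$$\Phi=\omega(\delta)+\frac{\varepsilon}{\lambda}\,\omega(\lambda)+\Psi(\varepsilon).$$
Then
$$c\,T\Phi\ \le\ \mathcal R^*\ \le\ C\,S^{3/2}(\log T)^{5/2}\,T\Phi,$$
and Algorithm 1 attains the upper bound.

**Corollary 1 (Lipschitz risk and CVaR).** Consider Bernoulli arms. For $L\ge1$, let
$$G(L)=\min\Big\{T,\ L\sqrt{AKT},\ L\sqrt{(A+bK)T}+\frac{\sqrt{AKT}}\lambda+\frac{AT}{\lambda^2\tau}\Big\}.$$
Every $L$-Lipschitz risk measure with values in $[0,1]$ has $\mathcal R^*=\tilde{\mathcal O}(G(L))$, and $\rho_L$ has $\mathcal R^*\ge c\,G(L)$. For $\mathrm{CVaR}_\alpha$, $\mathcal R^*=\tilde\Theta(G(\alpha^{-1/2}))$.

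**Corollary 2 (Two examples).** Consider Bernoulli arms, with $T$ a large eighth power, $A=K=T^{1/4}$, $b=1$ and $\lambda=1/4$.

(a) Take $\rho_L$ with $L=2^8T^{1/4}$. Every strategy has regret at least $c\min\{T,T^{5/4}/\tau\}$ on some instance in which the optimal arm is always unique and every suboptimality gap is at least $1/4$.

(b) Take $\tau=T^{3/8}$. The distortion risk measures $\mu^{1/4}$ and $1-(1-\mu)^{1/4}$ have the same modulus $\omega$. Their minimax regrets are $\tilde\Theta(T^{13/16})$ and $\tilde\Theta(T^{7/8})$, respectively.

**Remark 1.** Without Assumptions 1 and 2, the minimax regret is $\tilde\Theta(T\omega(\varepsilon))$ for fixed $S$. The upper bound is (4) below. The lower bound is Theorem 1 with $\tau=1$, since $\beta=1$ gives $\Psi=\omega$. In particular, detectability gains at most logarithmic factors when $\tau\le A/\lambda^2$.

### C. Forced Exploration & Spacing of the Change-Points

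The rate $\sqrt{AKT}$ cannot be improved for any nonconstant risk measure. Indeed, Lemma 2(i) below gives $\sup\rho\le2\omega(\lambda)/\lambda$, so $\mathcal R^*\ge c\,(\sup\rho)\sqrt{AKT}$.

Whether this rate is attainable depends on the spacing. Fix $\lambda$, and take $b=1$ and $L\le\min\{\sqrt A,\sqrt K,1/\varepsilon\}$. With $\tau_0=\sqrt{AT/K}$, Corollary 1 gives three regimes for $\rho_L$.

| Spacing | Minimax regret, up to logarithms |
|---|---|
| $\tau\le\tau_0/L$ | $L\sqrt{AKT}$ |
| $\tau_0/L\le\tau\le\tau_0$ | $AT/\tau$ |
| $\tau\ge\tau_0$ | $\sqrt{AKT}$ |

For the mean, $L=1$ and the regimes coincide. For large $L$, well-spaced local switches save a factor $L$ over the bound obtained by relearning every arm at each change-point.

In Corollary 2(a), the expression (1) is $\mathcal O(T^{3/4}\log T)$, and the Bernoulli, detectability and Lipschitz assumptions of [1] all hold. Hence, when $\tau=o(\sqrt T/\log T)$, no strategy satisfies (1) with a constant independent of $A,K,L,T$.

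### D. Proof Sketch

*Step 1: Estimation and detection.* There are up to $A+bK$ laws to learn, which costs $T\omega(\delta)$. Noticing that a neglected arm has become optimal costs $T\varepsilon\omega(\lambda)/\lambda$.

*Step 2: Hidden excursions.* An arm can move from $x$ to a nearby $y$ by two detectable jumps, $\tau$ rounds apart. We let this happen while a decoy arm has low risk. Catching the excursion requires spending a fraction $\beta$ of the rounds away from the decoy. A learner who misses it cannot tell which arm improved once the decoy leaves. This gives $T\Psi(\varepsilon)$.

*Step 3: Attainability.* Patrolling arms of risk $\mathcal O(v)$ costs about $\beta vT=2VT$ and keeps their old samples usable. Above the level $v$, the risk varies by only $\mathcal O(V)$ over distance $\varepsilon$, so recent samples suffice.

### E. Detailed Proofs

#### 1) Preliminaries

**Lemma 2 (Geometry).**

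(i) The modulus $\omega$ is subadditive. In particular, $\omega(h)\le(1+h/h')\,\omega(h')$ for $h,h'>0$.

(ii) Every pair $x,y$ has a *relay*, meaning a point $z$ with $\min\{d(z,x),d(z,y)\}=\lambda$. If $d(x,y)\le\lambda$, both distances lie in $[\lambda,2\lambda]$.

(iii) Let $k\ge1$ be an integer. If $\rho(x)>2\Psi(h)/\beta$ and $d(x,y)\le kh$, then $\rho(x)-\rho(y)\le2k\Psi(h)$. Consequently, $\Psi(kh)\le2k\Psi(h)$.

*Proof.* The map $x\mapsto\sqrt x$ identifies $(\mathcal P,d)$ with the nonnegative orthant of the unit sphere, which is geodesically convex. Subdividing geodesics proves (i).

An edge of the simplex is isometric to $[0,\pi/2]$. Two open balls of radius $\lambda$ cover at most length $4\lambda\le1$ of it. Thus $z\mapsto\min\{d(z,x),d(z,y)\}$ is at least $\lambda$ somewhere. It is continuous and vanishes at $x$, which proves (ii).

For (iii), write $u=\Psi(h)$ and $\bar\rho=\max\{\rho,u/\beta\}$. Suppose $d(p,q)\le h$ and $\bar\rho(p)>\bar\rho(q)$. Then $\beta\rho(p)>u$, so the definition of $\Psi$ forces $\rho(p)-\rho(q)\le u$. Hence $\bar\rho$ varies by at most $u$ over distance $h$, and subdividing a geodesic gives $\rho(x)-\bar\rho(y)\le ku$. This suffices if $\bar\rho(y)=\rho(y)$. Otherwise,
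$$\rho(x)-\rho(y)\le\rho(x)\le2\big(\rho(x)-u/\beta\big)\le2ku.$$
The last claim follows because all remaining points $x$ have $\beta\rho(x)\le2u$. ∎

For the lower bounds, consider a null instance, with expectation $\mathbb E_0$, and finitely many alternatives. Each alternative has a designated arm $a$ and a time window $I$. Up to the end of $I$, it differs from the null only on at most two disjoint sets $E_i$ of arm-round pairs. On each $E_i$, both instances have constant laws, at distance $d_i>0$. Let $N_i$ count the pulls in $E_i$, and let $Z$ be the fraction of $I$ spent on arm $a$.

**Lemma 3 (Hidden arm).** Suppose that, on average over the alternatives,
$$\mathbb E_0Z\le\tfrac12\qquad\text{and}\qquad\sum_i d_i^2\,\mathbb E_0N_i\le2^{-11}.$$
Then under some alternative, the expected number of rounds of $I$ in which $a$ is not pulled is at least $|I|/4$.

*Proof.* Laws at distance $d$ have $n$-fold products at total variation at most $\sqrt{1-\cos^{2n}d}\le d\sqrt n$. Generate the successive samples in each $E_i$ from a separate i.i.d. sequence. Couple its first $\lfloor(16d_i)^{-2}\rfloor$ entries under the two instances so that they differ with probability at most $1/16$. Share all other randomness.

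The two runs agree through $I$ unless a coupling fails or the null run uses more than the coupled entries. By Markov's inequality, the expectation of $Z$ under the alternative is at most
$$\mathbb E_0Z+\sum_i\big(\tfrac1{16}+256\,d_i^2\,\mathbb E_0N_i\big).$$
The average of this quantity is at most $3/4$. ∎

#### 2) Lower bound in Theorem 1

Let $H=\lfloor T/K\rfloor\ge\tau$. A *unit* is $H$ consecutive rounds, and a *phase* is eight consecutive units. Each construction below gives a family of phases that start from and return to a common configuration, using at most eight change-points. In each family, change-points are at least $\tau$ apart, including across consecutive phases.

Suppose every strategy has regret at least $gH$ on some phase of a family. Choose $\lfloor K/8\rfloor$ phases successively. Once the earlier ones are fixed, their observations act as internal randomness for the strategy in the next phase. Freezing the instance after the last phase gives
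$$\mathcal R^*\ge gH\lfloor K/8\rfloor\ge gT/32.\tag{2}$$
We bound $\mathcal R^*$ below by each term of $T\Phi$ in turn. Put $\kappa=2^{-16}$.

**Estimation.** Take $x,y$ with $d(x,y)\le2^{-6}\sqrt{A/T}$ and $\rho(x)>\rho(y)$. The null keeps all arms at $x$. Alternative $a$ keeps arm $a$ at $y$ instead, with window $[T]$. Lemma 3 applies, and taking the supremum over pairs gives $\mathcal R^*\ge\frac T4\,\omega(2^{-6}\sqrt{A/T})$.

Next take $d(x,y)\le2^{-6}\sqrt{bK/T}$ with $\rho(x)>\rho(y)$, and a relay $z$. Split $b'=\min\{A,2b\}$ arms into two nonempty groups of size at most $b$. These arms start at $z$, and all others stay at $x$. The groups leave $z$ at the starts of units 1 and 2, respectively, and return at the starts of units 3 and 4.

Under the null they all move to $x$. Under alternative $a$, one of these $b'$ arms moves to $y$ instead, and the window is unit 2. On average, $\mathbb E_0Z\le1/b'\le1/2$ and $\mathbb E_0N_1\le2H/b'\le2T/(bK)$. Lemma 3 and (2) give $\mathcal R^*\ge\frac T{128}\,\omega(2^{-6}\sqrt{bK/T})$. By subadditivity,
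$$\mathcal R^*\ge cT\omega(\delta).$$

**Detection.** Since $\varepsilon\le\lambda$, the previous bound suffices unless $\omega(\delta)<\omega(\lambda)/12$, which we now assume. Take a pair within distance $\lambda$ whose risks differ by at least $\omega(\lambda)/2$. Replacing a suitable one of its points by a relay gives $x,y$ with
$$\lambda\le d(x,y)\le2\lambda,\qquad g:=\rho(x)-\rho(y)\ge\omega(\lambda)/4>3\omega(\delta).$$
Walking from $y$ to $x$ in steps of length at most $\delta$, we find $w$ with $\rho(y)+g/3\le\rho(w)\le\rho(x)-g/3$.

The null keeps arm 1 at $w$ and the others at $x$. Let $N$ be the expected number of pulls of arms $2,\dots,A$ in unit 1 under the null. If $N\ge\kappa H\varepsilon/\lambda$, the null has regret at least $\kappa gH\varepsilon/(3\lambda)$.

Otherwise let $D=\lceil H\varepsilon/\lambda\rceil$. Since $1\le H\varepsilon/\lambda\le H$, we have $D\le\min\{H,2H\varepsilon/\lambda\}$. Place $\lfloor H/D\rfloor$ disjoint windows of length $D$ in unit 1. An alternative selects an arm $a\ge2$ and a window. The arm moves to $y$ at the start of the window and returns at the start of unit 3.

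There are at least $AH/(4D)$ alternatives. Using $H\varepsilon^2\le A$, on average
$$\mathbb E_0Z\le\frac{4N}{AH}\le\frac12,\qquad d_1^2\,\mathbb E_0N_1\le4\lambda^2\,\frac{4DN}{AH}\le32\kappa=2^{-11}.$$
By Lemma 3, some alternative has regret at least $gD/12$. In both cases, (2) gives
$$\mathcal R^*\ge cT\varepsilon\,\omega(\lambda)/\lambda.$$

**Hidden excursions.** If $A=2$, then $\Psi(\varepsilon)\le\omega(\varepsilon)\le2\omega(\delta)$ and we are done. Assume $A\ge3$.

Take points $o,w,x,y$ with $d(x,y)\le2^{-8}\varepsilon$, $\rho(o)<\rho(x)$ and $\rho(y)<\min\{\rho(x),\rho(w)\}$. Let $z$ be a relay for $x,y$. Let $z'$ be at distance at least $\lambda$ from both $o$ and $w$. We show that the construction below forces regret at least
$$cT\min\Big\{\beta\big(\rho(x)-\rho(o)\big),\ \min\{\rho(x),\rho(w)\}-\rho(y)\Big\}.\tag{3}$$

Arm 1 is the decoy and always follows the first row of the table. Under the null, all other arms stay at $x$. An alternative selects an arm $a\ge2$ and one of $\lfloor H/\tau\rfloor$ disjoint intervals of length $\tau$ in unit 1. That arm has law $x$ before the interval, $z$ during it, and $y$ after it, and continues as in the second row.

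| Unit | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Arm 1 | $o$ | $o$ | $z'$ | $w$ | $z'$ | $o$ | $o$ | $o$ |
| Arm $a$ | $x\to z\to y$ | $y$ | $y$ | $y$ | $y$ | $y$ | $z$ | $x$ |

There are at most eight change-points, each affecting one arm, and Assumptions 1 and 2 hold.

Again let $N$ be the expected number of pulls of arms $2,\dots,A$ in unit 1 under the null. If $N\ge\kappa\beta H$, the null has regret at least $\kappa\beta H(\rho(x)-\rho(o))$.

Otherwise apply Lemma 3 with unit 4 as the window. Let $E_1$ be the stay of arm $a$ at $z$ in unit 1, and let $E_2$ be its stay at $y$ through unit 4. There are at least $AH/(4\tau)$ alternatives. On average, $\mathbb E_0Z\le1/(A-1)\le1/2$ and
$$d_1^2\,\mathbb E_0N_1\le4\lambda^2\,\frac{4\kappa\beta\tau}{A}\le2^{-12},\qquad d_2^2\,\mathbb E_0N_2\le2^{-16}\varepsilon^2\,\frac{4H}{A-1}\le2^{-13}.$$
So some alternative has regret at least $\frac H4\big(\min\{\rho(x),\rho(w)\}-\rho(y)\big)$. With (2), this proves (3).

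Now take any $x,y$ within $2^{-8}\varepsilon$ with $\rho(x)>\rho(y)$. Choose $w=x$ and $o$ with $\rho(o)\le\rho(x)/2$. By (3) and Lemma 2(iii),
$$\mathcal R^*\ge cT\,\Psi(2^{-8}\varepsilon)\ge2^{-9}cT\,\Psi(\varepsilon).$$
This completes the lower bound. ∎

#### 3) Proof of Lemma 1

The empirical law $\hat x$ of $n$ i.i.d. samples from $x$ satisfies $\mathbb P(\mathrm{KL}(\hat x\|x)>u)\le(n+1)^Se^{-nu}$ [17, Theorem 11.2.1]. Jensen's inequality gives $\mathrm{KL}(\hat x\|x)\ge-2\log\cos d(\hat x,x)\ge d(\hat x,x)^2$.

Give each piece of each arm its own i.i.d. sequence, as long as the piece, from which successive pulls are read. Consider the event that, for all $j\ge1$, every run of $n_j$ consecutive entries has empirical law within $2^{-j}$ of the true law. There are at most $AT^2\le T^3$ runs. Each fails with probability at most $(T+1)^Se^{-\ell}\le T^{-4}$, so the event has probability at least $1-1/T$.

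On this event, $x\in B_j$ for every pure level $j$, and (c) follows from the triangle inequality.

Each $B_k$ has diameter at most $2^{1-k}$. Under the hypothesis of (b), the balls $B_0,\dots,B_k$ all contain $x$. The confidence set therefore uses level $k$ and lies in $B_k$, which proves (b).

For (a), suppose the age is at least $W_k$. Then every fresh level $j\le k$ is pure. If $\mathcal F_{a,t}$ uses no level above $k$, it contains $x$. Otherwise it is a nonempty subset of $B_k$, and $x\in B_k$. The same argument applies to $\mathcal C_{a,t}$ when $k\le J$.

It remains to show that $x\in\mathcal C_{a,t}$ when the age is at least $W_J$. All levels up to $J$ that the set uses are pure. Suppose it uses a level $j>J$ that is not pure. Then level $J$ is used and pure, so the current piece supplies at least $m$, and fewer than $n_j$, of the last $2n_j$ samples.

The preceding piece also supplies at least $m$ of these samples. If it contains the oldest one, it supplies more than $n_j\ge m$. Otherwise it begins with a change after the oldest one and lasts at least $\tau\ge mP$ rounds. It then contains at least $m$ slots, all of which were used because level $j$ is certified.

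We thus have a run of $m$ samples in each of two consecutive pieces. Their empirical laws are at distance at least $\lambda-2^{1-J}>2^{1-J}$, contradicting certification. So every level used is pure, and $x\in\mathcal C_{a,t}$. ∎

#### 4) Upper bound in Theorem 1

The failure event of Lemma 1 contributes at most $\sup\rho=\omega(\pi/2)\le T\omega(\delta)$ to the regret. We work on its complement, and write $r_t$ for the regret at round $t$.

**Resolution of a round.** Let $Q$ be the least integer with $2^{-Q}<\varepsilon/4$, so $J\le Q\le C\log T$. Let $k_t$ be the largest $k\in\{0,\dots,Q\}$ such that, for all $1\le j\le k$:

- every arm has age at least $W_j$;
- level $j$ of the pulled arm is fresh and pure.

Put $e_t=2^{1-k_t}$. Fix $j\in[Q]$ and let $q=2^j\varepsilon\sqrt\ell$. The first condition fails at level $j$ in at most $KW_j\le2qT$ rounds.

For the second, cut each arm's timeline into blocks of $W_j$ rounds, and cut again at its changes. This gives at most $AT/W_j+A+bK\le AT/W_j+2AK$ cells. After the first $n_j$ pulls in a cell, level $j$ is fresh and pure for the rest of the cell. The second condition therefore fails in at most $qT+2q^2T$ rounds.

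Hence $k_t=j-1$ in at most $T\min\{1,3q+2q^2\}\le5qT$ rounds. Summing over $j$, and using $e_t\le\varepsilon/2$ when $k_t=Q$, gives
$$\sum_te_t\le21\,Q\sqrt\ell\,\varepsilon T.$$

**The case $P<A$.** Apply Lemma 1(a) to an optimal arm and Lemma 1(b) to the pulled arm. This gives $r_t\le2\omega(e_t)\le2(1+e_t/\varepsilon)\omega(\varepsilon)$, so
$$\sum_tr_t\le C\sqrt\ell\,(\log T)\,T\omega(\varepsilon).\tag{4}$$
This bound for the rule in line 2 uses neither assumption. Since $P<A$, we have $\tau<Am$ and so $\beta\ge1/(64\ell)$. Also $\Psi(\varepsilon)\ge\beta\omega(\varepsilon)$, because $\rho\ge0$ and $\beta\le1$. Thus (4) is at most $C\ell^{3/2}(\log T)\,TV$, as required.

**The case $P\ge A$.** Define $\gamma(h)=2V(1+h/\varepsilon)$. By Lemma 2(iii),
$$\rho(p)>v\ \text{ and }\ d(p,p')\le h\quad\Longrightarrow\quad\rho(p)-\rho(p')\le\gamma(h).\tag{5}$$
If arm $a$ has age at least $W_k$ with $k\ge J$, then
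$$U_{a,t}\le\rho(\nu_{a,t})+\gamma(2^{1-k}).\tag{6}$$
Indeed, $\nu_{a,t}\in\mathcal C_{a,t}$ by Lemma 1(a). If $f_{a,t}>v$, the point $p\in\mathcal F_{a,t}$ supplied by Lemma 1(a) has $\rho(p)\ge f_{a,t}>v$, so (5) applies to it.

Let $x$, $f$ and $U$ be the law and the two indices of the pulled arm. Lemma 1(b) and (5) give
$$\rho(x)>v\quad\Longrightarrow\quad f\ge\rho(x)-\gamma(e_t).\tag{7}$$
We always have $r_t\le\rho(x)$. Assign each round to the first of the following cases that applies.

*Case 1: the pull is a patrol.* Then $f\le3v$, so $r_t\le3v+\gamma(e_t)$ by (7). Since $\tau\ge Am$, we have $\beta=A/(\lambda^2\tau)$. The number of patrols is at most
$$A\lceil T/P\rceil\le4ATm/\tau\le256\,\ell\beta T.$$
The terms $3v$ therefore sum to at most $C\ell TV$.

In all remaining cases, the pulled arm minimizes $U_{a,t}$.

*Case 2: $k_t<J$.* Lemma 1(a) and (b) give $r_t\le2\omega(e_t)$. Here $e_t\ge\lambda/2$, so $r_t\le6e_t\,\omega(\lambda)/\lambda$.

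From now on $k_t\ge J$, so (6) applied to an optimal arm gives
$$r_t\le\rho(x)-U+\gamma(e_t).\tag{8}$$

*Case 3: $\rho(x)>2v$.* If $f>v$, then $U\ge f$, and (7) and (8) give $r_t\le2\gamma(e_t)$. If $f\le v$, then $r_t\le\rho(x)\le2(\rho(x)-f)\le2\gamma(e_t)$.

*Case 4: $\rho(x)\le2v$ and $\gamma(e_t)>v$.* Then $r_t\le2v\le2\gamma(e_t)$.

*Case 5: $\rho(x)\le2v$ and $\gamma(e_t)\le v$.* Let $k^\circ$ be the least $k\ge J$ with $\gamma(2^{1-k})\le v$, so $k^\circ\le k_t$. Let $t_0\le t$ be the first round of the pulled arm's current piece at which its age is at least $W_{k^\circ}$. This round depends only on the piece. By (6), the arm's index $U$ is at most $3v$ throughout $[t_0,t]$, so it is pulled in all its slots there.

Let $M_t$ count its pulls in $[t_0,t]$. Let $j\ge J$ be the largest integer such that $j=J$ or $2n_j<M_t$. Levels up to $J$ are fresh and pure because $k_t\ge J$. Levels $J+1,\dots,j$ are pure, and are certified by Lemma 1(c). Maximality gives $M_t\le2n_{j+1}$, hence $2^{1-j}\le6\sqrt{\ell/M_t}$. Lemma 1(b) for $\mathcal C_{A_t,t}$ and (8) now yield
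$$r_t\le\gamma(e_t)+\omega\big(6\sqrt{\ell/M_t}\big).$$
Within a piece, the $M_t$ are distinct positive integers. There are at most $A+bK$ pieces, so Cauchy–Schwarz gives $\sum M_t^{-1/2}\le2\sqrt{(A+bK)T}=2\delta T$ over these rounds. By Lemma 2(i), the $\omega$ terms sum to at most $(1+12\sqrt\ell)\,T\omega(\delta)$.

Adding the five cases,
$$\sum_tr_t\le C\ell TV+2\sum_t\gamma(e_t)+\frac{6\omega(\lambda)}\lambda\sum_te_t+C\sqrt\ell\,T\omega(\delta)\le C\big(\ell+\sqrt\ell\log T\big)T\Phi.$$
This completes the proof of Theorem 1. ∎

#### 5) Proof of Corollary 1

Let
$$\Gamma=\min\{1,L\delta\}+\min\{\varepsilon/\lambda,L\varepsilon\}+\min\{L\varepsilon,\beta\}.$$
Put $M=\min\{1,L\varepsilon\}$. Up to constants, the three terms are $\min\{M,L\delta\}$, $\min\{M,\varepsilon/\lambda\}$ and $\min\{M,A/(\lambda^2\tau)\}$. Hence $T\Gamma\asymp G(L)$.

If $0\le\rho\le1$ and $\omega(h)\le2Lh$ for all $h$, then $\Phi\le2\Gamma$. This covers $L$-Lipschitz measures, since $|\mu-\mu'|\le d$. It also covers CVaR with $L=\alpha^{-1/2}$, since $\theta\mapsto\min\{1,\sin^2\theta/\alpha\}$ is $2/\sqrt\alpha$-Lipschitz.

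Conversely, suppose some $x$ has $\rho(x)=1/2$ and, for each $h\le\pi/4$, some $y$ within $h$ of $x$ has $\rho(x)-\rho(y)\ge0.4\min\{1,Lh\}$. Then $\Phi\ge0.4\,\Gamma$. We check this condition in both cases.

For $\rho_L$, use the angles $\pi/4$ and $\pi/4-h$. The risk drops by $\frac12\min\{1,L\sin2h\}\ge\frac12\min\{1,Lh\}$.

For CVaR, use $\theta_0=\arcsin\sqrt{\alpha/2}$ and $\max\{\theta_0-h,0\}$. If $h\ge\theta_0$, the drop is $1/2$. Otherwise it is
$$\frac{\sin h\,\sin(2\theta_0-h)}{\alpha}\ge\frac{2h}{\pi}\cdot\frac{\sqrt{\alpha/2}}{\alpha}\ge\frac{0.4\,h}{\sqrt\alpha}.$$
Theorem 1 concludes the proof. ∎

#### 6) Proof of Corollary 2

Here $\varepsilon=T^{-1/4}$ and $\delta=\sqrt2\,T^{-3/8}$.

(a) In the excursion construction, give $o,y,w,x$ the means $0$, $\frac12-\frac1{4L}$, $\frac12$ and $\frac12+\frac1{2L}$. Their risks are $0,\frac14,\frac12,1$, and $d(x,y)\le1/L=2^{-8}\varepsilon$. Let $z'$ have angle $1/4$, and let $z$ have the angle of $x$ plus $1/4$. Their risks are $0$ and $1$.

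The decoy's risk is always $0$ or $1/2$, the selected arm's is $1/4$ or $1$, and every other arm has risk $1$. So the optimal arm is unique and all gaps are at least $1/4$. The bound (3) is $cT\min\{\beta,1/4\}$, which gives the claim.

(b) In terms of the angle, the two measures are $\sqrt{\sin\theta}$ and $1-\sqrt{\cos\theta}$. By reflection they have the same modulus, and $\sqrt{\sin h}\le\omega(h)\le\sqrt h$ for $h\le\pi/2$. Thus $\omega(\delta)\asymp T^{-3/16}$, the middle term of $\Phi$ has order $T^{-1/4}$, and $\beta\asymp T^{-1/8}$.

For the first measure, $\rho^2$ is 1-Lipschitz in the angle. So $d(x,y)\le\varepsilon$ and $\rho(x)>0$ imply $\rho(x)-\rho(y)\le\varepsilon/\rho(x)$. Hence $\Psi(\varepsilon)\le\sqrt{\varepsilon\beta}\asymp T^{-3/16}$.

For the second, the angles $\pi/2$ and $\pi/2-\varepsilon$ give $\min\{\sqrt{\sin\varepsilon},\beta\}\le\Psi(\varepsilon)\le\sqrt\varepsilon$. Hence $\Psi(\varepsilon)\asymp T^{-1/8}$. Theorem 1 gives the two rates. ∎

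## V. Limitations & Future Work

*Logarithmic factors.* The two bounds in Theorem 1 differ by a factor of order $S^{3/2}(\log T)^{5/2}$, which we have not optimized.

*Known parameters.* Patrol-LCB uses $T,K,\lambda,\tau$ and the value $\Psi(\varepsilon)$. The lower bound allows the same knowledge. We do not know whether the rate is attainable without knowing $\tau$.

*General supports.* The theorem concerns finite supports. On an infinite support, the difficulty of estimating $\rho$ need not be captured by its Hellinger modulus, and further terms may appear.
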